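\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The AdaBoost Flow by Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the central identity of Lykov, Muzychka and Vaninsky for the
AdaBoost flow by differentiating one scalar function. This function is the
exponential loss along a path on which the measure moves forward and the
classifier moves with reversed velocity. The proof does not solve the
equations of the flow or subdivide the time interval, and it applies to
every locally integrable control.

The same derivative embeds AdaBoost, arc-gv and confidence rated prediction
in the flow. The two accompanying theorems on optimal steps follow from one
sum of squares.
\end{abstract}
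\maketitle

\tableofcontents

\section{Introduction.}

Boosting turns many inaccurate classifiers into an accurate one. Schapire
showed in 1990, \cite{S90}, that this is possible, and the AdaBoost
algorithm of Freund and Schapire, \cite{FS97}, made it practical. Among its
best known variants are Breiman's arc-gv, \cite{BR}, and the confidence
rated prediction (CRP) of Schapire and Singer, \cite{SS99}.

In 2011 Lykov, Muzychka and Vaninsky, \cite{LMV}, placed the three
algorithms on trajectories $(H_t,w_t)$ of one controlled system, the
AdaBoost flow. Here $H_t$ is a classifier and $w_t$ is a probability measure
on the training set. Their central result, Theorem 3.4 of \cite{LMV}, is the
identity
$$
\log\E(H_t,w_p)-\log\E(H_p,w_t)=-\int_p^t\sigma_s\,ds,
$$
where $\E$ is the exponential loss and $\sigma_s$ is the mean margin of the
weak classifier in use at time $s$. They cut $[p,t]$ into intervals of
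constant control, integrate the equation for the classifier, integrate the
equations for the weights, and substitute both answers into the loss.

In this paper one application of the product rule replaces these steps. The
idea is to join the two mixed pairs in the identity by the path
$$
s\longmapsto (H_p+H_t-H_s,\;w_s),\qquad p\le s\le t.
$$
It starts at $(H_t,w_p)$ and ends at $(H_p,w_t)$. The classifier moves with
reversed velocity, and its motion cancels the part of the motion of the
measure which depends on the training point. Only the common rate $\sigma_s$
remains. Thus the identity is the fundamental theorem of calculus for
$\log\E$ along this path.

Running one argument backward and the other forward is a classical device,
familiar from the proof of Duhamel's formula. We have not seen it applied to
this identity. Apart from \cite{LMV}, the closest arguments known to us are
the following two. The equation for the measure is a replicator equation.
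Its solutions are exponential families whose log-normalizer is the integral
of the mean fitness; see Akin, \cite{AK}, and the account of Harper,
\cite[\S3.5]{HA}. For one step along a binary classifier, Rudin, Schapire
and Daubechies, \cite[(4.1)--(4.2)]{RSD}, wrote the change in the logarithm
of the loss as an integral of $\tanh$. These arguments are elementary too,
but each goes through an explicit formula for the weights. Our proof of the
identity needs no such formula. The update of the weights comes afterwards,
from the same derivative.

Section 2 recalls the discrete algorithms. Section 3 contains the identity,
the three embeddings, and a statement which includes the other two theorems
of \cite{LMV}, numbered 3.5 and 3.6 there. No result of \cite{LMV} is used.

\section{Boosting in discrete time.}

\subsection{One round of boosting.}

Fix training points $x_1,\dots,x_m\in X$ with labels $y_k\in\{-1,+1\}$.
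A classifier is a real function on $X$, which we identify with the vector of
its values at the training points. Let $\W$ be the simplex of probability
measures on $\{1,\dots,m\}$. For any classifier $H$ and any $w\in\W$ put
$$
\E(H,w)=\sum_{k=1}^m w(k)\,e^{-y_kH(x_k)}>0.
$$
A \emph{round} with weak classifier $h$ and step $\Delta>0$ takes the state
$(H,w)$ to $(H',w')$, where
\begin{equation}\label{round}
H'=H+\Delta h,\qquad
w'(k)=\frac{w(k)\,e^{-\Delta y_kh(x_k)}}{Z},\qquad
Z=\E(\Delta h,w).
\end{equation}

\subsection{The three algorithms.}

Each algorithm is a sequence of rounds starting from $H=0$. We take them in
the form used in \cite{LMV}. The rule for selecting the next weak classifier
or partition will not matter.

\emph{AdaBoost} uses $h$ with values $\pm1$. Put
$W^\pm=w\{k: y_kh(x_k)=\pm1\}$. One requires $0<W^-<1/2$ and takes
$\Delta=\frac12\log(W^+/W^-)$.

\emph{Arc-gv} uses the same weak classifiers and a fixed cap
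$\overline\Delta>0$. Let $T$ be the sum of the previous steps. The minimal
margin is $\mu=T^{-1}\min_k y_kH(x_k)$, with $\mu=-1$ when $T=0$. Every weak
classifier used makes an error, so $-1\le\mu<1$. The step is
\begin{equation}\label{arc}
\Delta=\min\Bigl\{\overline\Delta,\;
\frac12\log\frac{W^+}{W^-}-\frac12\log\frac{1+\mu}{1-\mu}\Bigr\},
\end{equation}
where the second entry is $+\infty$ if $\mu=-1$. A value $\Delta\le0$ ends
the run.

\emph{CRP} selects a partition $X_1,\dots,X_r$ of $X$. Put
$$
W^{\pm,j}=w\{k: x_k\in X_j,\ y_k=\pm1\}.
$$
The step is $\Delta=1$, and $h$ equals $c_j=\frac12\log(W^{+,j}/W^{-,j})$ on
$X_j$. If one of the two masses vanishes, a finite value $c_j$ of large
modulus is used instead.

\section{Boosting in continuous time.}

\subsection{The flow and its central identity.}

A \emph{control} is a family of classifiers $v_s$ such that each $v_s(x_k)$
is locally integrable in $s$. The AdaBoost flow is the system
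\begin{align}
\frac{d}{ds}H_s(x_k)&=v_s(x_k),\label{evH}\\
\frac{d}{ds}w_s(k)&=\bigl(\sigma_s-y_kv_s(x_k)\bigr)\,w_s(k),\label{evw}
\end{align}
where $k=1,\dots,m$ and $\sigma_s=\sum_k y_kv_s(x_k)\,w_s(k)$.
A \emph{trajectory} is a locally absolutely continuous curve $(H_s,w_s)$,
with $w_s\in\W$, which satisfies the system for almost every $s$.

The controls $v_s=h_{\gamma_s}$ of \cite{LMV} are right continuous and take
finitely many values on a bounded interval. They are measurable and locally
bounded, and the corresponding solutions are locally Lipschitz. So they are
all included.

\begin{thm}\label{main}
Along every trajectory, for all $p<t$,
$$
\log\E(H_t,w_p)-\log\E(H_p,w_t)=-\int_p^t\sigma_s\,ds.
$$
\end{thm}

\begin{proof}
Fix a classifier $G$ and differentiate the $k$-th term of $\E(G-H_s,w_s)$.
The weight contributes the factor $\sigma_s-y_kv_s(x_k)$ and the exponential
contributes $y_kv_s(x_k)$. By the product rule,
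\begin{equation}\label{key}
\frac{d}{ds}\Bigl[w_s(k)\,e^{-y_k(G-H_s)(x_k)}\Bigr]
=\sigma_s\,\Bigl[w_s(k)\,e^{-y_k(G-H_s)(x_k)}\Bigr].
\end{equation}
Summing over $k$, we see that the absolutely continuous function
$\log\E(G-H_s,w_s)$ has derivative $\sigma_s$ almost everywhere. Take
$G=H_p+H_t$ and integrate from $p$ to $t$.
\end{proof}

In particular, if $H_0=0$, then
$\E(H_t,w_0)=\exp\bigl(-\int_0^t\sigma_s\,ds\bigr)$, because $\E(0,w)=1$.

\subsection{Embedding of the three algorithms into the flow.}

For a constant control the right side of \eqref{evw} is a polynomial vector
field tangent to the compact simplex $\W$ and to all its faces. Hence
exactly one trajectory starts from each state, and it exists for all time.

\begin{thm}\label{emb}
Let $v_s=h$ for $p\le s<t$, and put $\Delta=t-p$. Then $(H_t,w_t)$ is
obtained from $(H_p,w_p)$ by the round \eqref{round}, and
$$
Z=e^{-\int_p^t\sigma_s\,ds}.
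$$
\end{thm}

\begin{proof}
By \eqref{evH}, $H_t=H_p+\Delta h$. So \eqref{key} with $G=H_t$ gives
$$
w_t(k)=e^{\int_p^t\sigma_s\,ds}\;w_p(k)\,e^{-\Delta y_kh(x_k)}.
$$
Summation over $k$ shows that the first factor on the right is $1/Z$.
\end{proof}

Now take any run of AdaBoost, arc-gv or CRP, with rounds $(h_n,\Delta_n)$,
$n=0,1,\dots$. Start the flow from the initial state of the run, and put
$$
T_0=0,\qquad T_{n+1}=T_n+\Delta_n,\qquad
v_s=h_n\quad\text{for }T_n\le s<T_{n+1}.
$$
By Theorem \ref{emb} and induction, $(H_{T_n},w_{T_n})$ is the state of the
algorithm after $n$ rounds. This proves all three embeddings.

\subsection{Optimal steps and confidence levels.}

Consider one round, placed on the time interval $[0,\Delta]$. The value
$\sigma_\Delta$ is computed with the classifier $h$ of this round. Suppose
that $\{1,\dots,m\}$ is split into disjoint, possibly empty, sets
$A_j^+,A_j^-$, $j=1,\dots,r$, such that $y_kh(x_k)=\pm c_j$ for
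$k\in A_j^\pm$. Put
$$
W^{\pm,j}=w_0(A_j^\pm),\qquad B=\sum_{j=1}^r2\sqrt{W^{+,j}\,W^{-,j}}.
$$
For $h$ with values $\pm c$, $c>0$, take $r=1$ and $c_1=c$, and let $A_1^+$
and $A_1^-$ index the correctly and the wrongly classified points. The next
theorem then gives Theorem 3.5 of \cite{LMV}. For $h$ equal to $c_j$ on the
cells $X_j$ of a partition, take $A_j^\pm=\{k:x_k\in X_j,\ y_k=\pm1\}$. It
then gives Theorem 3.6 of \cite{LMV}. The minimization itself is that of
Schapire and Singer, \cite{SS99}; we write it as a sum of squares so that
the equality cases can be read off.

\begin{thm}\label{opt}
Let the flow run with the constant control $h$ for a time $\Delta>0$, and
let $Z=e^{-\int_0^\Delta\sigma_s\,ds}$.

{\rm(i)} One has $Z\ge B$.

{\rm(ii)} If all $W^{\pm,j}$ are positive, then $Z=B$ exactly when
\begin{equation}\label{bal}
2\Delta c_j=\log\frac{W^{+,j}}{W^{-,j}}
\end{equation}
for every $j$.

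{\rm(iii)} If $Z=B$, then $\sigma_\Delta=0$. The converse holds when $r=1$
and $c_1\ne0$.

{\rm(iv)} Let $\epsilon>0$, and let \eqref{bal} hold whenever
$W^{+,j}W^{-,j}>0$. Choose each remaining $c_j$ so that
$e^{-\Delta c_j}\le\epsilon$ if $W^{-,j}=0$, and
$e^{\Delta c_j}\le\epsilon$ otherwise. Then $Z\le B+\epsilon$.
\end{thm}

\begin{proof}
Put $a_j=W^{+,j}e^{-\Delta c_j}$ and $b_j=W^{-,j}e^{\Delta c_j}$. By Theorem
\ref{emb}, $w_\Delta$ gives $A_j^+$ and $A_j^-$ the masses $a_j/Z$ and
$b_j/Z$. These masses add up to one, and $a_jb_j=W^{+,j}W^{-,j}$. Therefore
\begin{equation}\label{sq}
Z-B=\sum_{j=1}^r\bigl(\sqrt{a_j}-\sqrt{b_j}\bigr)^2,\qquad
Z\sigma_\Delta=\sum_{j=1}^r c_j\,(a_j-b_j).
\end{equation}
Thus $Z\ge B$, with equality exactly when $a_j=b_j$ for all $j$. For positive
masses this condition is \eqref{bal}. This proves (i) and (ii), and the
second formula gives (iii). In (iv) the squares with $W^{+,j}W^{-,j}>0$
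vanish. Every other square is at most $\epsilon(W^{+,j}+W^{-,j})$, so their
sum is at most $\epsilon$.
\end{proof}

\subsection{Switching rules.}

Finally we describe the switching times in terms of the flow. For $h$ with
values $\pm1$ and $0<W^-<1/2$, formula \eqref{sq} gives
$$
\sigma_\Delta=\frac{a_1-b_1}{a_1+b_1}
=\tanh\Bigl(\frac12\log\frac{W^+}{W^-}-\Delta\Bigr).
$$
This decreases strictly from $\sigma_0=W^+-W^-$ towards $-1$.

AdaBoost switches when $\sigma$ reaches $0$. By \eqref{arc}, arc-gv switches
when $\sigma$ reaches the margin $\mu$ recorded at the start of the round,
or after the time $\overline\Delta$ if that comes first. It stops if
$\sigma_0\le\mu$. CRP switches at integer times, and when all its masses
$W^{\pm,j}$ are positive, Theorem \ref{opt} shows that $\sigma$ vanishes at
the switch.

\end{document}
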